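# Faster Parallel Nucleus Decomposition on Graphs with Short Peeling Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(r,s)$ nucleus decomposition ranks the $r$-cliques of a graph by how densely they are surrounded by $s$-cliques. Shi, Dhulipala, and Shun compute it in $O(m\alpha^{s-2}+\rho\log n)$ work and $O(\rho\log n+\log^2n)$ span, where $\alpha$ is the arboricity and $\rho$ is the number of peeling rounds over all core levels. We give exact algorithms that depend instead on the largest number $\lambda$ of rounds needed to reach a *single* core. Always $\lambda\le\rho$, and some graphs have $\lambda\le 2$ and $\rho=\Omega(n)$.

For all $r<s$ and every fixed $\epsilon>0$, we obtain $O(m\alpha^{s-2})$ work and $O(\min\{\rho,\lambda\alpha^\epsilon\}\log n+\log^2n)$ span. For $s\ge3$, we obtain $O(\lambda m^{s/2-\delta})$ work for a constant $\delta>0$. For $s=2r-1\ge3$, the work is polynomially below $m^{s/2}$ whenever $\lambda$ is polynomially below $m^{(r-1)/2}$; this case includes truss decomposition. With no assumption on $\lambda$, we improve the worst-case work $O(m^{s/2})$ for every $s\ge3$, but only by a power of $\log m$.

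## 1 Introduction

Cores and trusses are standard tools for locating the dense regions of a graph. The $(r,s)$ nucleus decomposition of Sarıyüce et al. [15] includes both, as the cases $(1,2)$ and $(2,3)$. It is usually computed by *peeling*: the $r$-cliques that lie in the fewest surviving $s$-cliques are removed, round after round.

Shi, Dhulipala, and Shun [16] showed how to peel in parallel with essentially the work of listing all $s$-cliques. Two costs remain. The core levels are processed one after another, so their round counts add up in the span. Also, every $s$-clique is visited, and there can be $\Theta(m^{s/2})$ of them.

We reduce both costs by working on many levels at once. Fix a threshold $\kappa$, and repeatedly remove all $r$-cliques that lie in fewer than $\kappa$ surviving $s$-cliques. The *cascade depth* $\lambda$ is the largest number of rounds that this takes for any $\kappa$. It is also, up to one, the iteration count of the synchronous local algorithm of [14], which visits every $s$-clique in every iteration.

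Our contributions are as follows.

- We give an algorithm for all $r<s$ whose work and span bounds are never worse than those of [16], and whose span is polynomially smaller on some graphs.
- For $s\ge3$, we reduce the work polynomially when $\lambda$ is small. For truss decomposition, $\lambda\le m^{1/2-\gamma}$ for any fixed $\gamma>0$ suffices, however large the truss numbers are.
- For $s\ge3$, we obtain $o(m^{s/2})$ work on every graph.

In the table, $\epsilon>0$ and $0<\gamma\le1/2$ are arbitrary constants, and $\delta>0$ depends only on $r$ and $s$. Work is in expectation and span is with high probability.

| Result | Range | Work | Span |
|---|---|---|---|
| [16] | all $r<s$ | $O(m\alpha^{s-2}+\rho\log n)$ | $O(\rho\log n+\log^2n)$ |
| Theorem 1 | all $r<s$ | $O(m\alpha^{s-2})$ | $O(\min\{\rho,\lambda\alpha^\epsilon\}\log n+\log^2n)$ |
| Theorem 1 | all $r<s$ | $O(m\alpha^{s-2}\log\alpha)$ | $O(\lambda\log\alpha\log n+\log^2n)$ |
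| Theorem 2 | $s\ge\max\{4,r+2\}$ | $O(\lambda m\alpha^{s-2-\delta})$ | $O(\lambda\log^2n)$ |
| Theorem 2 | $s\ge3$ | $O(\lambda m^{s/2-\delta})$ | $O(\lambda\log^2n)$ |
| Theorem 3 | $s=2r-1\ge3$, $\lambda\le m^{(r-1)/2-\gamma}$ | $O(m^{s/2-\delta\gamma})$ | $O(\lambda\log^2n)$ |
| Theorem 4 | $s\ge3$ | $O\big(m^{s/2}(\frac{\log\log m}{\log m})^{1/4}\big)$ | $O(\rho\log n+\log^2n)$ |

The polynomial gains all depend on $\lambda$. We do not prove a polynomial gain that holds on every graph. The results are theoretical, and we report no experiments.

## 2 Related Work

Nucleus decomposition was introduced in [15], and local parallel algorithms followed in [14]. The closest work to ours is [16], which also removes its $\rho\log n$ work term if space proportional to the number of $s$-cliques is allowed. The same authors later computed the nucleus hierarchy in $O(m\alpha^{s-2})$ work, and gave a $(\binom sr+\epsilon)$-approximation with polylogarithmic span [17]. Zhang et al. [19] use an index of clique search paths to avoid explicit enumeration. Burkhardt, Faber, and Harris [2] speed up the low levels of the truss decomposition by fast matrix multiplication, at a cost that grows with the highest level computed.

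We reuse several known ideas. Splitting a range of thresholds is familiar from bottleneck optimization [7] and from density-friendly decomposition [18]. Replacing a bucket structure by scans of the surviving elements appears in [2] and [9]. Rounding thresholds to quantiles comes from Matoušek's dominance algorithm [10]. Tracking a counter more closely as it nears its threshold is standard in distributed monitoring [4]. Periodic recomputation by matrix multiplication is standard in dynamic algorithms [5].

For $r\ge3$, our polynomial work savings rest on the recent discovery that hypercliques can be counted polynomially faster than by exhaustive search. This is due to Fischer [6] and Alman et al. [1]; see also Chan et al. [3] for the 3-uniform case and [13] for related products.

## 3 Preliminaries

**Graphs and model.** The graph $G=(V,E)$ has $n$ vertices, $m=\Omega(n)$ edges, and arboricity $\alpha=O(\sqrt m)$. We read $\log\alpha$ as $\log(\alpha+1)$. The integers $r<s$ are constants, and $n_j$ is the number of $j$-cliques. We have $n_j=O(m\alpha^{j-2})$ for $j\ge2$, and we assume $n_r\ge1$.

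We use the work-span model of [16], with $\Theta(\log n)$-bit words and unit-cost atomic addition, fetch-and-add, and compare-and-swap. Cliques are looked up in parallel hash tables. All outputs are exact, all work bounds hold in expectation, and all span bounds hold with high probability.

**Cores.** The *members* of a clique are its $r$-subsets. For a set $U$ of $r$-cliques, let $c_U(R)$ be the number of $s$-cliques that contain $R$ and have all their members in $U$. Let $C_\kappa$ be the largest set $U$ with $c_U(R)\ge\kappa$ for all $R\in U$. As in [16], the task is to compute $\mathrm{core}(R)=\max\{\kappa:R\in C_\kappa\}$ for every $r$-clique $R$. Note that $C_0$ is the set of all $r$-cliques.

The peeling complexity $\rho$ is the number of rounds taken to empty $C_0$ if every round removes all $r$-cliques of minimum count. Define
$$\Phi_\kappa(U)=\{R\in U:c_U(R)\ge\kappa\}.$$
The **cascade depth** $\lambda$ is the least $t$ such that $\Phi_\kappa^t(C_0)=C_\kappa$ for all $\kappa$.

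**Orientation and listing.** We use three facts from [16, Sections 3 and 4].

1. A vertex order in which each vertex $v$ has a set $N^+(v)$ of at most $d=O(\alpha)$ later neighbors can be found in $O(m)$ work and $O(\log^2n)$ span.
2. Given this order, the $j$-cliques can be listed in $O(m\alpha^{j-2})$ work and $O(\log n)$ span, for constant $j\ge2$.
3. The $s$-cliques containing a given $r$-clique can be listed in $O(\log n)$ span. Doing so once for every $r$-clique takes $O(m\alpha^{s-2})$ work in total.

All core numbers are less than $K=d^{s-r}+1$. To see this, let $v$ be the earliest vertex occurring in a nonempty $C_\kappa$, and take $R\in C_\kappa$ containing $v$. Every $s$-clique counted by $c_{C_\kappa}(R)$ lies in $\{v\}\cup N^+(v)$, so $\kappa\le d^{s-r}$.

## 4 $(r,s)$ Nucleus Decomposition

### 4.1 Peeling Between Two Cores

We first bound the number of rounds needed to jump from one core to a later one.

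**Lemma 1.** *Let $\kappa<\kappa'$. Let $\rho'$ be the number of rounds of minimum-count peeling that remove $r$-cliques with core numbers in $[\kappa,\kappa')$. Then $\Phi_{\kappa'}^t(C_\kappa)=C_{\kappa'}$ for $t=\min\{\lambda,\rho'\}$. In particular, $\lambda\le\rho$.*

*Proof.* The map $\Phi_{\kappa'}$ is monotone and fixes $C_{\kappa'}$. Hence $C_{\kappa'}\subseteq\Phi_{\kappa'}^t(C_\kappa)\subseteq\Phi_{\kappa'}^t(C_0)$ for all $t$, so $\lambda$ rounds suffice.

Minimum-count peeling passes through every core. Indeed, while the surviving set strictly contains $C_j$, its minimum count is below $j$, so nothing in $C_j$ is removed. Let $C_\kappa=U_0,\dots,U_{\rho'}=C_{\kappa'}$ be its successive surviving sets. These rounds remove only $r$-cliques of count below $\kappa'$, so $\Phi_{\kappa'}(U_i)\subseteq U_{i+1}$. By induction $\Phi^i_{\kappa'}(C_\kappa)\subseteq U_i$, so $\rho'$ rounds suffice. Taking $\kappa=0$ gives $\lambda\le\rho$. ∎

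### 4.2 Multi-Level Peeling Algorithm

**Example.** Take a clique on $u_1,\dots,u_k$, and for each $1\le i<k$ add a vertex $v_i$ adjacent to $u_1,\dots,u_i$. This graph has $m=\Theta(k^2)$, $\alpha=\Theta(k)$, and $n_s=\Theta(k^s)$. An $r$-clique containing $v_i$ has initial count $\binom{i+1-r}{s-r}$, which is also its core number. Thus $\rho\ge k-s$.

For $\kappa\le\binom{k-r}{s-r}$, one application of $\Phi_\kappa$ gives $C_\kappa$. For larger $\kappa$, the first application removes every $r$-clique containing some $v_i$, and the second removes the rest. So $\lambda\le2$.

**The algorithm.** Fix a branching factor $b\ge2$ and let $L=\lceil\log_bK\rceil$. There are $L$ *stages*, with widths $w=b^{L-1},\dots,b,1$. At the start of the stage of width $w$, each $R$ has a label $\mathrm{lo}(R)$, which is a multiple of $bw$ satisfying
$$\mathrm{lo}(R)\le\mathrm{core}(R)<\mathrm{lo}(R)+bw.$$
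Initially all labels are $0$. A *class* consists of all $r$-cliques with a given label. A stage runs Algorithm 1 on all classes in parallel, and then installs the new labels.

> **Algorithm 1.** Refining the class $X$ with label $\ell$.
>
> 1. Let $U$ denote the $r$-cliques with label above $\ell$, together with those still in $X$. Compute $c_U(R)$ for all $R\in X$.
> 2. While $X\neq\emptyset$, run a *phase*:
>    - (a) Scan $X$ for its minimum count $\mu$, and set $\kappa=w(\lfloor\mu/w\rfloor+1)$.
>    - (b) While the *frontier* $A=\{R\in X:c_U(R)<\kappa\}$ is nonempty, run a *round*: remove $A$ from $X$ and update the counts in $X$.
>    - (c) The $r$-cliques removed in this phase form a class of the next stage, with label $\kappa-w$.

To update the counts, each $R\in A$ lists the $s$-cliques containing it. It handles such a clique if all members were in $U$ before the round and $R$ is the lexicographically first member in $A$. It then atomically decrements the counts of the members that remain in $X$. The decrement that takes a count below $\kappa$ appends that member to the next frontier. The first frontier of a phase is found by a scan.

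A class reads only its own state and the old labels, so different classes do not interact.

**Theorem 1.** *For all $r<s$ and $b\ge2$, the algorithm computes the $(r,s)$ nucleus decomposition in $O(L\,m\alpha^{s-2})$ work and $O(L\min\{\rho,b\lambda\}\log n+\log^2n)$ span, where $L=O(1+\log\alpha/\log b)$. In particular, it achieves each of the following:*

1. *$O(m\alpha^{s-2})$ work and $O(\min\{\rho,\lambda\alpha^\epsilon\}\log n+\log^2n)$ span, for any fixed $\epsilon>0$;*
2. *$O(m\alpha^{s-2}\log\alpha)$ work and $O(\lambda\log\alpha\log n+\log^2n)$ span.*

*Proof.* Suppose that the labels are valid at the start of a stage, and consider a class with label $\ell$. Initially $U=C_\ell$, and $U\setminus X=C_{\ell+bw}$ throughout.

Suppose that a phase starts with $U=C_{\kappa_0}$. Since $U$ strictly contains $C_{\ell+bw}$, its minimum count is below $\ell+bw$ and is attained in $X$. Hence $\kappa_0\le\mu<\kappa\le\ell+bw$ and $U=C_\mu$. Elements of $U\setminus X$ always have count at least $\kappa$, so each round applies exactly $\Phi_\kappa$ to $U$. The phase therefore ends with $U=C_\kappa$. The removed $r$-cliques have core numbers in $[\mu,\kappa)\subseteq[\kappa-w,\kappa)$, so the new labels are valid. After the stage with $w=1$, the labels are the core numbers.

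We next bound the work of a stage. Each $r$-clique lists its $s$-cliques twice, once in step 1 and once on removal, for $O(m\alpha^{s-2})$ work in total. The phases that scan $R$ have distinct values of $\kappa-w$ in $[0,\mathrm{core}(R)]$. So the scans cost
$$O\Big(\sum_R(\mathrm{core}(R)+1)\Big)=O(n_s+n_r)=O(m\alpha^{s-2}).$$

Finally, a class has at most $b$ phases, and they cover disjoint ranges of core numbers. By Lemma 1, it has at most $\min\{\rho,b\lambda\}$ rounds. Every phase has at least one round, and every scan and round has $O(\log n)$ span. The two special cases use $b=\lceil(d+1)^\epsilon\rceil$ and $b=2$. ∎

**Discussion.** Apart from the listing subroutine, the algorithm stores $O(1)$ words per $r$-clique. Part 1 therefore removes the $\rho\log n$ work term of [16] without storing anything per $s$-clique. On the example, part 2 has $O(\log^2n)$ span, whereas minimum-count peeling needs $\Omega(n)$ rounds.

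## 5 Reducing the Work

We now avoid visiting the $s$-cliques one at a time. The algorithms in this section may use as much space as work.

**Lockstep stages.** Sections 5.2 and 5.3 use $b=2$, so a class with label $\ell$ only needs to pass from $C_\ell$ to $C_{\ell+w}$. We run the rounds of all classes in lockstep. Call $R$ *active* until it is removed in the current stage. Put $\mathrm{val}(R)=\mathrm{lo}(R)+w$ while $R$ is active, and $\mathrm{val}(R)=\mathrm{lo}(R)$ afterwards. A tuple of vertices that is not an $r$-clique has value $-1$.

The count of an active $R$ is then
$$c(R)=\#\{s\text{-cliques }S\supseteq R:\ \text{all members of }S\text{ have value}\ge\mathrm{val}(R)\}.$$
A round removes the active $R$ with $c(R)<\mathrm{val}(R)$. By Lemma 1, the stage is over after at most $\lambda$ nonempty rounds, and the values become the new labels.

For an $(s-1)$-clique $Q$, let $\mathrm{ext}(Q,t)$ be the number of vertices $z$ such that $Q\cup\{z\}$ is an $s$-clique whose members containing $z$ all have value at least $t$. Then
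$$c(R)=\frac1{s-r}\sum_Q\mathrm{ext}(Q,\mathrm{val}(R)),\tag{1}$$
where the sum is over the $(s-1)$-cliques $Q\supseteq R$ whose members all have value at least $\mathrm{val}(R)$.

**Degree splitting.** Given $\Delta$, let $H$ be the set of vertices of degree above $\Delta$, padded with isolated dummy vertices to size $N=\lceil2m/\Delta\rceil$. An $s$-clique not contained in $H$ is *light*. Trying all $(s-1)$-subsets of each low-degree neighborhood lists the light cliques in $O(m\Delta^{s-2})$ work. Equation (1) also holds within $G[H]$, where it counts the other cliques.

### 5.1 Threshold Counting Subroutine

Fix $0<\epsilon_2<3-\omega$, where $\omega$ is the matrix multiplication exponent over the rationals, and put $\epsilon_h=\epsilon_2/20^{h-2}$. The notation $\tilde O$ hides factors polylogarithmic in the size of the instance at hand.

**Lemma 2.** *Fix $h\ge2$. Let $f_1,\dots,f_h$ be tables of $O(\log M)$-bit integers, where $f_i$ is a function of $(x_0,\dots,x_h)\in[M]^{h+1}$ that ignores $x_i$. The sums $\sum_{x_0}\prod_if_i$, for all $(x_1,\dots,x_h)$, can be computed in $\tilde O(M^{h+1-\epsilon_h})$ work and $O(\log M)$ span. This assumes a one-time precomputation with $\tilde O(M)$ work and $O(\log^2M)$ span, which serves all sizes up to $M$.*

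We call this an *$h$-fold product of side $M$*. Polynomial savings of this kind are due to [1, 3, 6], and we claim no novelty for the lemma. Appendix A proves the parallel form stated here.

A **threshold counter** has constant parameters $q\ge h\ge2$ and $k$, and sizes $g\le D$. It stores $k$ integer tables. Table $j$ has a *scope* $I_j\subseteq[q]$ with $|I_j|\le h-1$, and entries $a_j(x_{I_j},z)$ for $x_{I_j}\in[D]^{I_j}$ and $z\in[g]$. Fixing $j$ and $x_{I_j}$ gives a *row*. A query specifies $x\in[D]^q$ and thresholds $t_1,\dots,t_k$, and asks for
$$\#\{z:a_j(x_{I_j},z)\ge t_j\text{ for all }j\}.$$
Each entry may be updated $O(1)$ times, among $O(1)$ values declared in advance.

**Lemma 3.** *Let $\eta=\epsilon_h/(2k+2)$. Suppose that either*

- *(a) there are no updates; or*
- *(b) $q=2h-2$, all scopes have size $h-1$, and the updates arrive in $O(D^{h-1}/g)$ batches.*

*Then setup and all updates take $\tilde O(D^qg^{1-\eta})$ work in total, and each query takes $\tilde O(g^{1-\eta})$ work. For $D=n^{O(1)}$, setup and each batch of polynomially many operations have $O(\log n)$ span.*

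*Proof.* We first treat 0/1 tables with all thresholds equal to $1$, so that a query asks for $\sum_z\prod_ja_j(x_{I_j},z)$.

At setup, we compute and store the answer for every $x$. Choose $h$ coordinates of $x$, cut their ranges into blocks of size $g$, and enumerate the other coordinates. Each table ignores one of the chosen coordinates. Multiplying together tables that ignore the same one leaves $O(D^q/g^h)$ instances of Lemma 2 with side $g$. This costs $\tilde O(D^qg^{1-\epsilon_h})$.

In case (b), let $\theta=\lceil g^{1-\epsilon_h/2}\rceil$. Each row keeps a log of its changes. After each update batch, we *refresh* every row with at least $\theta$ logged changes. A refresh recomputes and timestamps the answers for all $x$ that use the row, and clears the log. There are $O(D^{h-1}g/\theta)$ refreshes overall.

The rows of table $j$ that are due for a refresh are processed in groups of $g$, with the last group padded. For one group, use the following $h$ output coordinates: the position of the row in the group, and the $h-1$ coordinates outside $I_j$. A table with scope $[q]\setminus I_j$ ignores the first of these. Every other table ignores one of the rest, because its scope has size $h-1$. Cutting into blocks and applying Lemma 2, a group costs $\tilde O(D^{h-1}g^{2-\epsilon_h})$.

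Including padded groups, there are $O(D^{h-1}/\theta+D^{h-1}/g)=O(D^{h-1}/\theta)$ groups. So all refreshes cost $\tilde O(D^qg^{1-\epsilon_h/2})$.

To answer a query, start from its stored answer. Every change to its $k$ rows since that answer was computed is still in their logs. For each of the $O(\theta)$ logged values of $z$, subtract the product at the stored time and add the current product. Each entry keeps its $O(1)$ past values and change times for this purpose.

Now allow general thresholds, and let $p=\lceil g^\eta\rceil$. In each row, sort the $O(g)$ declared values, with multiplicity. Take every $\lceil g/p\rceil$-th one, together with $+\infty$, as the $O(p)$ *pivots* of the row. For each of the $O(p^k)$ ways to choose one pivot rank per table, keep a 0/1 instance. An entry of that instance is $1$ when the original entry is at least its row's pivot of the chosen rank.

A query rounds each $t_j$ up to the nearest pivot $t_j^+$ of its row, and asks the matching instance. Only $O(g/p)$ values of $z$ have a declared value in some $[t_j,t_j^+)$. We find them by binary search and correct their contributions directly. A query costs $\tilde O(\theta+g/p)=\tilde O(g^{1-\eta})$. All instances together cost $\tilde O(p^kD^qg^{1-\epsilon_h/2})=\tilde O(D^qg^{1-\eta})$.

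Each batch uses a constant number of parallel sorts, sums, and products, which gives the span bound. ∎

### 5.2 Recounting in Every Round

**Theorem 2.** *For all $r<s$ with $s\ge3$, there is a constant $\delta>0$ such that the $(r,s)$ nucleus decomposition can be computed in $O(\lambda m^{s/2-\delta})$ work and $O(\lambda\log^2n)$ span. If $s\ge\max\{4,r+2\}$, it can also be computed in $O(\lambda m\alpha^{s-2-\delta})$ work with the same span.*

*Proof.* There are $O(\lambda\log\alpha)$ lockstep rounds. In each round we build new threshold counters with $h=\max\{r,2\}$, and evaluate (1) for all active $R$. Every $(s-1)$-clique $Q$ is queried with $O(1)$ thresholds, and a round has $O(\log n)$ span.

For the first bound, split degrees at $\Delta=m^{1/2-\beta}$ and go through the light cliques explicitly. Inside $H$, use one counter with $D=g=N$ and $q=s-1\ge h$, where $x$ lists the vertices of $Q$. There is a table $\mathrm{val}(x_I\cup\{z\})$ for each $I$ of size $r-1$, and a table for the adjacency of $z$ to each $x_i$. By Lemma 3(a), a round costs
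$$\tilde O(N^{s-\eta}+m\Delta^{s-2}+n_r).$$
For $\beta=\eta/(2s+2)$, this is $\tilde O(m^{s/2-\beta})$.

For the second bound, consider each vertex $u$ with $d_u=|N^+(u)|\ge1$. Split its whole neighborhood into $\lceil\deg(u)/d_u\rceil$ chunks of size at most $d_u$. Each chunk gets a counter with $D=g=d_u$ and $q=s-2\ge h$. The coordinates of $x$ range over $N^+(u)$, and $z$ ranges over the chunk. We use the tables above and, if $r\ge2$, also the tables $\mathrm{val}(\{u\}\cup x_I\cup\{z\})$ for $|I|=r-2$.

If $u$ is the earliest vertex of $Q$, then $\mathrm{ext}(Q,t)$ is the sum of the answers for $x=Q\setminus\{u\}$ over the chunks of $u$. The $(s-1)$-cliques are listed in $O(m\alpha^{s-3})$ work. A round therefore costs
$$\sum_u O\Big(\frac{\deg(u)}{d_u}\,d_u^{\,s-1-\eta}\log^{O(1)}\alpha\Big)=O(m\alpha^{s-2-\eta}\log^{O(1)}\alpha).$$
In both cases, a slightly smaller exponent $\delta$ absorbs the logarithms. ∎

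### 5.3 Lazy Recounting for $s=2r-1$

Theorem 2 helps only when $\lambda$ is at most a small power of $m$. For trusses, and more generally for $s=2r-1$, we can allow far more rounds. The idea is to recount each $r$-clique only occasionally, and to list its lost $s$-cliques only when it is close to removal. An $r$-clique close to removal can lose few $s$-cliques and still survive.

**Theorem 3.** *Let $r\ge2$ and $s=2r-1$. There is a constant $\delta>0$ such that, for every fixed $0<\gamma\le1/2$, the $(r,s)$ nucleus decomposition of a graph with $\lambda\le m^{(r-1)/2-\gamma}$ can be computed in $O(m^{s/2-\delta\gamma})$ work and $O(\lambda\log^2n)$ span.*

*Proof.* We describe one lockstep stage. Let $\eta$ be given by Lemma 3 for $h=r$, $q=2r-2$, and $k=2\binom q{r-1}$. Put $\beta=\gamma\eta^2/(4s+4)$, split degrees at $\Delta=m^{1/2-\beta}$, and set
$$g_1=\lfloor m^\gamma\rfloor,\qquad J=g_1^{\eta/2},\qquad g_2=\lceil\sqrt J\,\rceil,\qquad B=2^rN^{r-1}/J.$$

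Each $r$-clique stores its light cliques, and their contribution to its count is maintained exactly as in Algorithm 1. This handles the $r$-cliques not contained in $H$.

Each active $R\subseteq H$ has an estimate $e(R)$, and some of them are *watched*. Between rounds, we maintain the following invariant:

- $e(R)-B<c(R)\le e(R)$.
- If $e(R)<\mathrm{val}(R)+B$, then $e(R)=c(R)$, and $R$ is watched or $c(R)<\mathrm{val}(R)$.

Thus the frontier is determined by the test $e(R)<\mathrm{val}(R)$.

*Frontier values.* Number the $r$-cliques from $1$ to $n_r$. During the round in which the $i$-th one is removed, give it the temporary value $\mathrm{lo}+w-i/(n_r+1)$. An active $R'$ then loses an $s$-clique $S\supseteq R'$ in this round exactly when the member of $S$ with least value is a frontier element of the same class as $R'$. Scaling by $n_r+1$ makes all values integers.

*Counters.* For each $g\in\{g_1,g_2\}$, split $H$ into chunks of size at most $g$, and keep one threshold counter per chunk, with $D=N$. For each $I\subseteq[q]$ of size $r-1$ there are two tables. The *value table* holds $\mathrm{val}(x_I\cup\{z\})$. The *watch table* holds the same value if this $r$-clique is watched, and $-1$ otherwise. Adjacency tables are unnecessary because $r\ge2$.

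Every entry changes $O(1)$ times, among values known at the start of the stage. There are $O(\lambda)=O(N^{r-1}/g_1)$ update batches, so Lemma 3(b) applies.

To *recount* $R$, we set $e(R)=c(R)$ using (1) and the counters with $g=g_1$. There are at most $N^{r-2}$ choices of $Q$ and $O(N/g_1)$ chunks, so a recount costs $\tilde O(N^{r-1}g_1^{-\eta})$.

For each $P\subseteq H$ with $1\le|P|<r$, we also keep a tally of the removed $r$-cliques in $H$ that contain $P$. When the tally reaches $N^{r-|P|}/J$, we say that $P$ *fires*, and we reset the tally to zero.

*A round.* The stage begins by recounting every $R\subseteq H$ and applying step 4 below. A round with frontier $A$ then proceeds as follows.

1. Stop watching the elements of $A$, and give them their frontier values. Update the light contributions and the tallies.
2. For each $P$ that fires, recount every active $R'$ with $P\subset R'\subseteq H$. Stop watching those with $c(R')<\mathrm{val}(R')$.
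3. List all pairs $(S,R')$ such that $R'$ is watched and loses $S\subseteq H$ in this round. Decrement $e(R')$ once per pair, unless $R'$ was just recounted.
4. Recount each active unwatched $R'\subseteq H$ with $e(R')<\mathrm{val}(R')+B$. Watch it if $c(R')\ge\mathrm{val}(R')$.
5. Set $\mathrm{val}(R)=\mathrm{lo}(R)$ for all $R\in A$.

Step 4 and the search for the next frontier examine only $r$-cliques whose counts or estimates were touched in this round.

For step 3, take each $R\in A$ inside $H$, and each $(s-1)$-clique $Q$ with $R\subseteq Q\subseteq H$ whose least-valued member is $R$. Let $x$ list the vertices of $Q$. For each $I$ and each chunk of size $g_2$, count the $z$ satisfying two conditions:

- all members of $Q\cup\{z\}$ that contain $z$ have value at least $\mathrm{val}(R)$;
- $R'=x_I\cup\{z\}$ is watched and is in the class of $R$.

This number is the difference of two queries, with thresholds $\mathrm{lo}(R)+w$ and $\mathrm{lo}(R)+w+1$ on the watch table for $I$, and threshold $-1$ on the other watch tables. If it is nonzero, we scan the chunk. A required pair $(S,R')$ is found once for each $z\in R'\setminus R$, and we report it only for the least such $z$.

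*Correctness.* Two members $R\ne R'$ of an $s$-clique meet in a nonempty set $P$, because $2r>s$. At most $N^{s-(2r-|P|)}=N^{|P|-1}$ of the $s$-cliques in $H$ contain both. The last recount of $R'$ is no older than the last reset of any $P\subset R'$. So after step 2, the number of cliques in $H$ that $R'$ has lost since that recount is less than
$$\sum_{\emptyset\ne P\subsetneq R'}\frac{N^{r-|P|}}J\,N^{|P|-1}<B.\tag{2}$$
This gives the first part of the invariant. Steps 3 and 4 give the second part.

*Work.* Each $P$ fires at most $J$ times. Step 4 recounts each $r$-clique at most once, since afterwards it stays watched until it is due for removal. All recounts therefore cost $\tilde O(N^r\cdot J\cdot N^{r-1}g_1^{-\eta})=\tilde O(N^s/J)$.

Step 3 makes $O(N^{s-1})$ queries per chunk over the stage. These queries and the maintenance of all counters cost $\tilde O(N^sg_2^{-\eta})$.

It remains to bound the scans. When $R'$ becomes watched, $c(R')<\mathrm{val}(R')+B$. So it loses fewer than $B$ cliques over all later rounds that leave its count at least $\mathrm{val}(R')$. Consider the round in which its count falls below $\mathrm{val}(R')$. If $R'$ is recounted in step 2, it is no longer watched in step 3. Otherwise, by (2), it loses fewer than $B$ cliques in $H$ in that round. Hence step 3 reports at most $2BN^r$ pairs over the stage. Each pair causes at most $r$ scans, so the scans cost $\tilde O(BN^rg_2)=\tilde O(N^s/\sqrt J)$.

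Altogether, a stage costs
$$\tilde O\big(N^sg_1^{-\eta^2/4}+m\Delta^{s-2}+n_r\big)=\tilde O(m^{s/2-\beta}).$$
There are $O(\log\alpha)$ stages, each with $O(\lambda)$ rounds of span $O(\log n)$. Taking $\delta=\eta^2/(8s+8)$ completes the proof. ∎

**Discussion.** For trusses, a refresh in Lemma 3 is a matrix-vector product. The bound on $\lambda$ ensures that, on average, polynomially many refreshes are due at once, so that they can share a fast matrix multiplication. When $\lambda$ is about $\sqrt m$ or more, they may arrive one at a time, and this saving disappears.

### 5.4 Arbitrary Cascade Depth

Without an assumption on $\lambda$, we can still process several $s$-cliques per machine word. Watching again lets us detect every threshold crossing without reading each updated count.

**Theorem 4.** *For all $r<s$ with $s\ge3$, the $(r,s)$ nucleus decomposition of every graph can be computed in $O\big(m^{s/2}(\log\log m/\log m)^{1/4}\big)$ work and $O(\rho\log n+\log^2n)$ span.*

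*Proof.* Divide $\frac14\log_2m$ bits of a word into $W=\Theta(\log m/\log\log m)$ *lanes* of $\Theta(\log\log m)$ bits each. Lookup tables of size $O(\sqrt m)$ let us apply a fixed function lane by lane, sum the lanes, or find a nonzero lane in constant work.

Put $t=W^{1/(2s-2)}$, split degrees at $\Delta=\sqrt m/t$, and handle the light cliques explicitly. Run Algorithm 1 with $b=\lceil m^{1/4}\rceil$. There are $O(1)$ stages, each with $O(N^{s-r}/b)$ classes.

For each class and each $(r-1)$-set $P\subseteq H$, keep packed arrays with one lane per $z\in H$. They record whether $P\cup\{z\}$ is in $U$, in $X$, in the frontier, or watched, and its pending decrement. We also pack the adjacency matrix of $G[H]$. Setting up all classes costs $O(N^s/b+N^2)$.

For an $(s-1)$-clique $Q\subseteq H$ with all members in $U$, a constant number of word operations tests $W$ vertices $z$ at once for whether $Q\cup\{z\}$ is a clique with all members in $U$. Summing over $Q\supseteq R$ gives $s-r$ times the initial count of $R$ inside $H$.

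In a round, we run the same tests for each frontier element $R\subseteq H$. We also compute, lane by lane, the number $a$ of frontier members of $Q\cup\{z\}$. This $s$-clique is encountered $a(s-r)$ times in the round. So each encounter decrements its surviving members in $X$ by $1/(a(s-r))$, in the manner of [16]. A constant scaling makes these amounts integers.

Members inside $Q$ are decremented at once by the sum of the lanes. For the members $P\cup\{z\}$ with $P\subseteq Q$, we send the word of decrements as a *message* to the matching word of the pending array of $P$. Over a stage, these steps take $O(N^s/W)$ work and send $O(N^s/W)$ messages.

Messages are grouped by destination using fetch-and-add. Whenever a destination accumulates $W$ messages, their sum is unpacked and subtracted from the stored counts, in $O(W)$ work. Several full groups are handled in parallel, and fewer than $W$ messages remain pending. Thus lanes hold integers of size $O(W)$, and each message costs $O(1)$ amortized work. An $r$-clique has $r$ pending lanes, so its stored count exceeds its true count by less than $rW$.

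At the start of each phase, we flush the pending lanes of all elements of $X$, so that $\mu$ is exact. An element becomes watched when its stored count is below $\kappa+rW$, and we flush its lanes then. At the end of each round, we flush the nonzero watched lanes in every word that received a message. Watched counts are therefore exact, and unwatched elements have true count above $\kappa$. So every frontier is correct.

Each flush of a nonzero lane lowers a stored count by $\Omega(1)$, and $\kappa$ only increases within a class. A watched element thus has $O(W)$ such flushes before it is removed. The total work is
$$O\big(N^s/W+(N^r+n_r)(b+W)+m\Delta^{s-2}\big)=O\big(m^{s/2}/W^{(s-2)/(2s-2)}\big),$$
and $(s-2)/(2s-2)\ge1/4$. Every round has $O(\log n)$ span, so the span bound follows as in Theorem 1. ∎

## 6 Conclusion

Exact nucleus decomposition does not need to process the core levels in order. Processing them together bounds the span in terms of the depth of a single cascade. For $s\ge3$, it also permits work polynomially below worst-case clique enumeration when cascades are short. We leave open whether truss decomposition can be computed in $O(m^{3/2-\delta})$ work on every graph.

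## A Proof of Lemma 2

For $h=2$, the task is matrix multiplication. Take a fixed bilinear algorithm with exponent below $3-\epsilon_2$, clear its denominators, apply it recursively, and divide at the end. This uses $O(\log M)$-bit integers and has $O(\log M)$ span.

For $h\ge3$ we use induction. In the spirit of Pan's aggregation technique [11], we add several instances together and subtract the cross terms, which are $(h-1)$-fold products.

Let $a=\lfloor(\log_2M)/10\rfloor$, which we may assume is positive, and let $\Gamma=\lceil2^{\epsilon_{h-1}a/2}\rceil$. Cut every range into pieces of size $2^{9a}$, padding with zeros. This gives $\Theta((M/2^{9a})^{h+1})$ subproducts, and at least $\Gamma$ of them. Let $T=2^{9a(h+1)}$. We show how to compute $\Gamma$ subproducts in $\tilde O(T)$ work. The total work is then $\tilde O(M^{h+1}/\Gamma)=\tilde O(M^{h+1-\epsilon_{h-1}/20})$, as required.

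**A code.** Index the $\Gamma$ subproducts by words in $\{0,1\}^{4a}$ with pairwise Hamming distance at least $a$. By the Gilbert–Varshamov argument [8, 12], a maximal linear code with this distance has at least $2^{4a}/\sum_{i<a}\binom{4a}i\ge2^{a/2}$ words, which is enough. A basis can be chosen greedily in at most $4a$ steps, each with $\tilde O(2^{8a})$ work and $O(a)$ span. The precomputation builds these codes for all smaller values of $a$ as well.

**Layout.** Take $9a(h+1)$ bit positions, divided into blocks $L_i,K_i,R_i$ for $0\le i\le h$, of sizes $4a$, $a$, and $4a$. Start from the partition into the sets $L_i\cup K_i\cup R_i$. For a codeword $\sigma$, exchange the $p$-th position of $R_{i-1}$ with the $p$-th position of $L_i$, for every $i\ge1$ and every $p$ with $\sigma_p=1$. Call the resulting parts $Z_0^\sigma,\dots,Z_h^\sigma$.

Always $K_i\subseteq Z_i^\sigma$. For $\sigma\ne\tau$, the set $Z_{i-1}^\sigma\cap Z_i^\tau$ has one element for each coordinate where $\sigma$ and $\tau$ differ. It thus has at least $a$ elements, none of which lies in any $K_j$.

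Subproduct $\sigma$ reads its variable $x_i$ from the positions $Z_i^\sigma$. Its factors $f_i^\sigma$ are then functions on a common set of $T$ bit strings, and $f_i^\sigma$ ignores $Z_i^\sigma$. The sum $F_i=\sum_\sigma f_i^\sigma$ ignores $K_i$, so it can be tabulated in $\tilde O(\Gamma T/2^a)=\tilde O(T)$ work. Telescoping gives
$$f_1^\sigma\cdots f_h^\sigma=F_1\cdots F_h-\sum_{j=1}^h\sum_{\tau\ne\sigma}f_1^\sigma\cdots f_{j-1}^\sigma\,f_j^\tau\,F_{j+1}\cdots F_h.$$
For every $\sigma$, we must sum this identity over the bits in $Z_0^\sigma$.

**The main term.** Sum $F_1\cdots F_h$ over $K_0$ once, in $\tilde O(T)$ work. Then finish the sum for each $\sigma$ in $\tilde O(T/2^a)$ work.

**The cross terms.** Fix $(\sigma,\tau,j)$, and choose a set $Y\subseteq Z_{j-1}^\sigma\cap Z_j^\tau$ of size $a$.

If $j\ge2$, treat $f_{j-1}^\sigma f_j^\tau$ as one factor, which ignores $Y$. Each other factor ignores its own $K_i$. Fix all bits outside $K_0$, $Y$, and these $K_i$. The sum over $K_0$ is then an $(h-1)$-fold product of side $2^a$.

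If $j=1$, the factor $f_1^\tau$ ignores $Y\subseteq Z_0^\sigma$. Fix all bits outside $Y,K_2,\dots,K_h$. The sum of $F_2\cdots F_h$ over $Y$ is an $(h-1)$-fold product of side $2^a$, and we multiply its result by $f_1^\tau$.

In either case, induction bounds the work over all settings of the fixed bits by $\tilde O(T/2^{\epsilon_{h-1}a})$. Summing over the rest of $Z_0^\sigma$ takes a further $\tilde O(T/2^a)$ work. There are $O(\Gamma^2)=O(2^{\epsilon_{h-1}a})$ cross terms, so they cost $\tilde O(T)$ together.

All recursive calls run in parallel, and each of the $h-2$ levels of the induction adds $O(\log M)$ span. ∎
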